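\documentclass[11pt]{amsart}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Weak Phase Retrieval Along a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weak phase retrieval asks for the relative phase of every pair of nonzero coordinates of a signal, and in $\RR^m$ it is known to need at least $2m-2$ vectors. We ask for the relative phases only along the edges of a connected graph, for instance only between consecutive samples. The measurement vectors are arbitrary, and they must work for every signal. We prove three results:
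(1) This still takes $2m-2$ vectors in $\RR^m$, and it takes $3m-3$ vectors in $\CC^m$, even if any error smaller than $\pi$ is allowed in the relative phases;
(2) Both bounds are attained for every tree, in every dimension;
(3) Reconstructing a signal up to one phase on each component of its support takes $2m-1$ real or $3m-2$ complex vectors, and these bounds are also attained for every tree.
We also show that for some connected graphs with $O_\varepsilon(m)$ edges the complex problem in (3) needs $(4-\varepsilon)m$ vectors.
\end{abstract}

\maketitle

\section{Introduction}

A common way to recover lost phases is to let neighboring samples of a signal interfere. The resulting intensities give the phase difference between neighbors, and these differences are then added up along a graph. This is the principle of the three masks of Cand\`es, Eldar, Strohmer and Voroninski~\cite{CESV}, where the graph is a cycle. It is used with stars and paths in \cite{FSC,PYB}, and with expanders in the polarization method of Alexeev, Bandeira, Fickus and Mixon~\cite{ABFM}. Polarization spends three complex vectors on each edge. It is natural to ask whether vectors which mix many coordinates could serve several edges at once, and so lower the cost.

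\textit{Weak phase retrieval} was introduced in \cite{BCNT}. It requires that two signals with the same intensities have the same relative phases wherever both are nonzero. Botelho-Andrade, Casazza, Ghoreishi, Jose and Tremain~\cite{BCGJT} had hoped that $m+1$ vectors would do this in $\RR^m$, and proved instead that $2m-2$ are necessary. Real frames with this property are studied further in \cite{ACRHD,CA}. In \cite[Proposition 3.3]{BCGJT} the property is split into $\binom m2$ conditions, one for each pair of coordinates. Here we find exactly which sets of these conditions force the bound $2m-2$: the pairs must form a connected graph. So $m-1$ of the conditions already force it. We also obtain the complex counterpart, and we treat the corresponding form of \textit{phaseless reconstruction}, where the signal is recovered up to one phase on each component of its support. Recovery with a separate phase on each component was proposed, for functions on planar domains, in \cite{ADGY}.

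For a graph with $m$ vertices and $c$ components our lower bounds are as follows, and all four are attained for every forest.
\[
\begin{array}{l|cc}
 & \RR^m & \CC^m\\ \hline
\text{weak phase retrieval along the graph} & 2m-2c & 3m-3c\\
\text{phaseless reconstruction along the graph} & 2m-c & 3m-2c
\end{array}
\]
Thus on a forest no choice of vectors improves on treating the edges one at a time. It matters that all signals are allowed, including those with zero coordinates. For almost every signal, $m+1$ real or $2m$ complex vectors suffice \cite{BCE}, and Xu~\cite{Xu} has shown that $2m$ cannot be lowered.

The closest earlier lower bounds are \cite[Theorem 3.7]{BCGJT}, Finkelstein's bound $3m-2$ for phaseless reconstruction of all of $\CC^m$ \cite{F}, and the sharp bounds for affine phase retrieval of Gao, Sun, Wang and Xu~\cite{GSWX}. The first two concern the complete graph, and the last is essentially the case of a star. Finkelstein takes a signal $u$ orthogonal to $m-1$ of the vectors and shows that $2m-1$ vectors are not orthogonal to $u$. We use his way of counting the second kind. For a general graph, however, this count is large only if $u$ has a large support, and the signals orthogonal to $m-1$ of the vectors may all have many zeros (Example~\ref{Ex:triangles}). The new step is to treat the coordinate vectors as members of the frame with \textit{negative} multiplicities, read off from the degrees in a spanning tree, and to prove a Singleton bound for such signed families.

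Section~\ref{s:prelim} fixes the notation and states the known results we use. Section~\ref{s:weak} defines weak phase retrieval along a graph, proves the first row of the table, and extends the full spark theorem of \cite{BCGJT}. Section~\ref{s:phaseless} proves the second row and applies it to measurements with short windows. Section~\ref{s:examples} contains examples of graphs with cycles.

\section{Preliminaries}\label{s:prelim}

We write $\HH$ for $\RR$ or $\CC$, and we put
\[ d=\dim_\RR \HH\in\{1,2\},\qquad [m]=\{1,2,\ldots,m\},\]
where $m\ge2$. The standard basis of $\HH^m$ is $\{e_j\}_{j=1}^m$, and $x_j=\ip{x}{e_j}$. The letter $i$ is kept for the imaginary unit. A family $\Phi=\{\phi_\ell\}_{\ell=1}^n$ in $\HH^m$ may have repetitions and need not span. We write
\[ x\sim y \quad\text{if}\quad |\ip{x}{\phi_\ell}|=|\ip{y}{\phi_\ell}| \mbox{ for all }\ell\in[n].\]

\begin{definition}[\cite{BCGJT,BCNT}]
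Vectors $x,y\in\HH^m$ {\bf weakly have the same phase} if there is a unimodular $\theta$ with $x_j/|x_j|=\theta y_j/|y_j|$ whenever $x_jy_j\ne0$. The family $\Phi$ does
\begin{itemize}
\item[(i)] {\bf weak phase retrieval} if $x\sim y$ implies that $x,y$ weakly have the same phase;
\item[(ii)] {\bf phaseless reconstruction} if $x\sim y$ implies $x=\theta y$ for a unimodular $\theta$.
\end{itemize}
\end{definition}

A family of at least $m$ vectors in $\HH^m$ is {\bf full spark} if any $m$ of them are linearly independent. The next two results are not used in the proofs of the four lower bounds above.

\begin{theorem}[\cite{BCE}]\label{T:BCE}
A full spark family of $2k-1$ vectors does phaseless reconstruction in $\RR^k$.
\end{theorem}

\begin{theorem}[\cite{HMW}]\label{T:HMW}
Phaseless reconstruction in $\CC^k$ requires at least $(4-o(1))k$ vectors as $k\to\infty$.
\end{theorem}

For $u\in\HH^m$ let $\nu(u)$ be the number of indices $\ell$ with $\ip{u}{\phi_\ell}\neq0$, and let
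\[ K(u)=\{v\in\HH^m: \re\big(\ip{u}{\phi_\ell}\overline{\ip{v}{\phi_\ell}}\big)=0 \mbox{ for all }\ell\in[n]\}.\]
Expanding the squares shows that $v\in K(u)$ if and only if $u+v\sim u-v$. The set $K(u)$ is a real subspace, and in the complex case it contains $iu$. Only $\nu(u)$ of its defining equations are nontrivial, so
\begin{equation}\label{E:codim}
\nu(u)\ge dm-\dim_\RR K(u).
\end{equation}

All graphs are simple and have vertex set $[m]$. An isolated vertex counts as a component. The {\bf components of a set} $S\subset[m]$ are those of the subgraph induced on $S$. We write $\partial S$ for the set of vertices outside $S$ which have a neighbor in $S$.

\begin{definition}
The {\bf edge vectors} of a pair $j<k$ are the $d+1$ vectors $e_j+\omega e_k$ with $\omega^{d+1}=1$.
\end{definition}

Their intensities determine $x_j\overline{x_k}$. This follows from the real and complex polarization identities (for the second, see \cite[Lemma 2.1]{ABFM}):
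\begin{equation}\label{E:polar}
4x_jx_k=(x_j+x_k)^2-(x_j-x_k)^2,\qquad
3x_j\overline{x_k}=\sum_{\omega^3=1}\overline\omega\,|x_j+\overline\omega x_k|^2 .
\end{equation}

\section{Weak Phase Retrieval Along a Graph}\label{s:weak}

For $x,y\in\HH^m$ and $j\ne k$, put
\[ R_{jk}(x,y)=(x_j\overline{y_j})\,\overline{(x_k\overline{y_k})}=(x_j\overline{x_k})\,\overline{(y_j\overline{y_k})}.\]
When this number is nonzero, its argument is the difference between the relative phase of $x_j,x_k$ and that of $y_j,y_k$. Hence $(x_j,x_k)$ and $(y_j,y_k)$ weakly have the same phase exactly when $R_{jk}(x,y)\in[0,\infty)$.

\begin{definition}
Let $G$ be a graph. The family $\Phi$
\begin{itemize}
\item[(i)] does {\bf weak phase retrieval along $G$} if $R_{jk}(x,y)\in[0,\infty)$ whenever $x\sim y$ and $\{j,k\}$ is an edge;
\item[(ii)] has {\bf no reversals along $G$} if $R_{jk}(x,y)\notin(-\infty,0)$ whenever $x\sim y$ and $\{j,k\}$ is an edge.
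\end{itemize}
\end{definition}

For the complete graph, (i) says that all nonzero numbers $x_j\overline{y_j}$ have the same argument, which is ordinary weak phase retrieval. Condition (ii) forbids only an error of exactly $\pi$. It follows from (i), and the two agree in the real case. Both conditions survive if vectors are added to $\Phi$ or edges are removed from $G$.

\subsection{The Number of Vectors}

We begin with the effect of a single edge on $K(u)$. For the real complete graph, compare \cite[Corollary 3.5]{BCGJT}.

\begin{lemma}\label{L:edge}
Suppose $\Phi$ has no reversals along $G$. Let $\{j,k\}$ be an edge, let $u_j\ne0$, and let $v\in K(u)$.
\begin{enumerate}
\item If $u_k=0$, then $v_k=0$.
\item If $u_k\ne0$ and $v_j=0$, then $v_k=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In the complex case, replace $v$ by $v-i\im(v_j/u_j)u\in K(u)$. This does not change $v_k$, so we may assume that $v_j/u_j$ is real. For real $t$ the signals $x=u+tv$ and $y=u-tv$ satisfy $x\sim y$ and
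\[ x_j\overline{y_j}=|u_j|^2-t^2|v_j|^2,\qquad x_k\overline{y_k}=-t^2|v_k|^2.\]
If $v_k\ne0$, then $R_{jk}(x,y)<0$ for small $t>0$, a contradiction.

(2) Suppose $v_k/u_k=\alpha+i\beta\ne0$, with $\alpha,\beta$ real and $\beta=0$ in the real case. Put
\[ r=(2\alpha^2+\beta^2)^{-1/2},\qquad v'=2rv-i\beta r u\in K(u).\]
Then $v'_j=-i\beta r\,u_j$ and $v'_k=(2\alpha r+i\beta r)u_k$. Let $x=u+v'$ and $y=u-v'$, so that $x\sim y$. Since $1-\beta^2r^2=2\alpha^2r^2$, we get
\begin{align*}
x_j\overline{y_j}&=|u_j|^2(1-i\beta r)^2=|u_j|^2(2\alpha^2r^2-2i\beta r),\\
x_k\overline{y_k}&=|u_k|^2\big((1+i\beta r)^2-4\alpha^2r^2\big)=-|u_k|^2(2\alpha^2r^2-2i\beta r).
\end{align*}
The common factor is nonzero, so $R_{jk}(x,y)<0$. This is again a contradiction.
\end{proof}

Next we count the vectors which are not orthogonal to a given signal. The important feature of the bound is that, apart from a positive constant, it is a sum over the support.

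\begin{lemma}\label{L:count}
Suppose $\Phi$ has no reversals along a tree $T$ on $[m]$. Then for every $u\neq0$,
\[ \nu(u)\ge d+d\sum_{j\in\supp u}(\deg_T j-1).\]
If in addition $x\sim y$ implies $|x_j|=|y_j|$ for all $j$, then the inequality is strict.
\end{lemma}

\begin{proof}
Let $S=\supp u$ have $p$ components, and choose vertices $j_1,\ldots,j_p$, one in each. Let $v\in K(u)$. By Lemma~\ref{L:edge}(1), $v$ vanishes on $\partial S$. By Lemma~\ref{L:edge}(2), if $v$ vanishes at $j_a$ then it vanishes on the whole component of $j_a$. So the map which restricts $v$ to $j_1,\ldots,j_p$ and to the vertices outside $S\cup\partial S$ is injective on $K(u)$. Therefore
\begin{equation}\label{E:dimK}
\dim_\RR K(u)\le d\,(p+m-|S|-|\partial S|).
\end{equation}
Let $g$ be the number of edges inside $S$, and let $h$ be the number of edges from $S$ to $\partial S$. Since $T$ has no cycles, $g=|S|-p$. Now \eqref{E:codim} and \eqref{E:dimK} give
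\[ \nu(u)\ge d\,(g+|\partial S|).\]
These $g+h$ edges form a forest on $S\cup\partial S$, so $g+h\le|S|+|\partial S|-1$. Hence
\[ \sum_{j\in S}(\deg_Tj-1)=2g+h-|S|\le g+|\partial S|-1,\]
which proves the inequality.

Under the additional assumption, each $v\in K(u)$ has $|u_{j_1}+v_{j_1}|=|u_{j_1}-v_{j_1}|$, that is, $\re(v_{j_1}\overline{u_{j_1}})=0$. The restriction map is then not onto, so \eqref{E:dimK} is strict.
\end{proof}

To pass from single signals to the whole space we extend the notation to a subspace $U$ of $\HH^m$. Let $\nu(U)$ be the number of indices $\ell$ with $\phi_\ell\not\perp U$, and let $\supp U=\{j: e_j\not\perp U\}$. When all the $w_j$ are zero, the next lemma is the Singleton bound of coding theory~\cite{S}.

\begin{lemma}\label{L:singleton}
Let $w_1,\ldots,w_m$ and $\delta\ge1$ be integers, and put
\[ f(U)=\nu(U)-\sum_{j\in\supp U}w_j.\]
If $f(U)\ge\delta$ for every one-dimensional subspace $U$ of $\HH^m$, then for every nonzero subspace $U$,
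\[ f(U)\ge \dim U-1+\delta .\]
\end{lemma}

\begin{proof}
Consider the list $\phi_1,\ldots,\phi_n,e_1,\ldots,e_m$. Give each $\phi_\ell$ the multiplicity $1$ and each $e_j$ the multiplicity $-w_j$. Then $f(U)$ is the total multiplicity of the members of the list which are not orthogonal to $U$.

We use induction on $\dim U$. Dimension one is the hypothesis, so let $\dim U\ge2$. Each member $\psi\not\perp U$ of the list determines a hyperplane $U\cap\psi^\perp$ of $U$. Let $H_1,\ldots,H_q$ be the distinct hyperplanes which arise. The total multiplicity of the members which determine $H_a$ is $f(U)-f(H_a)$. Hence
\begin{equation}\label{E:sum}
f(U)=\sum_{a=1}^q\big(f(U)-f(H_a)\big).
\end{equation}
A real or complex vector space is not a finite union of hyperplanes, so there is a $u\in U$ outside all the $H_a$. A member of the list is orthogonal to $u$ if and only if it is orthogonal to $U$. Thus $f(U)=f(\spn\{u\})\ge\delta>0$.

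Some term of \eqref{E:sum} is therefore positive. It is an integer, so for this $a$,
\[ f(U)\ge 1+f(H_a)\ge 1+(\dim U-2+\delta).\qedhere\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T:weak}
Let $G$ be a graph on $[m]$ with $c$ components. If $\{\phi_\ell\}_{\ell=1}^n$ has no reversals along $G$, in particular if it does weak phase retrieval along $G$, then
\[ n\ge 2m-2c\ \mbox{ in }\RR^m,\qquad n\ge 3m-3c\ \mbox{ in }\CC^m.\]
If $G$ is a forest, then a family of exactly this size does weak phase retrieval along $G$.
\end{theorem}

\begin{proof}
We must show that $n\ge(d+1)(m-c)$.

\medskip
\noindent{\bf Case 1}: $G$ is connected.
\medskip

Choose a spanning tree $T$ and put $w_j=d(\deg_Tj-1)$. The degrees add up to $2m-2$, so $\sum_jw_j=d(m-2)$. By Lemma~\ref{L:count}, the hypothesis of Lemma~\ref{L:singleton} holds with $\delta=d$. Taking $U=\HH^m$ gives
\[ n-d(m-2)\ge f(\HH^m)\ge m-1+d.\]
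That is, $n\ge(d+1)(m-1)$.

\medskip
\noindent{\bf Case 2}: $c>1$.
\medskip

Add $c-1$ edges to make $G$ connected, and add their edge vectors to $\Phi$. By \eqref{E:polar}, the enlarged family has no reversals along the enlarged graph. Case 1 gives $n+(d+1)(c-1)\ge(d+1)(m-1)$, as required.

\medskip
Finally, a forest has $m-c$ edges. Let $\Phi$ consist of their $(d+1)(m-c)$ edge vectors. If $x\sim y$ and $\{j,k\}$ is an edge, then $x_j\overline{x_k}=y_j\overline{y_k}$ by \eqref{E:polar}, so $R_{jk}(x,y)=|x_jx_k|^2\ge0$.
\end{proof}

In the real case this identifies the graphs for which the bound of \cite{BCGJT} holds, with one family of exceptions which we record for completeness.

\begin{corollary}\label{C:real}
If $G$ is connected, the least number of vectors doing weak phase retrieval along $G$ in $\RR^m$ is $2m-2$ or $2m-1$. If $G$ has fewer than $m-1$ edges, or at least three components, this number is less than $2m-2$.
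\end{corollary}

\begin{proof}
The first statement follows from Theorems~\ref{T:weak} and \ref{T:BCE}. If there are at most $m-2$ edges, use their edge vectors. If there are $c\ge3$ components, apply Theorem~\ref{T:BCE} on each of them, which uses $2m-c$ vectors.
\end{proof}

\begin{remark}
The exceptions are the graphs with exactly two components which contain a cycle. For these, Theorems~\ref{T:weak} and \ref{T:BCE} place the least number between $2m-4$ and $2m-2$, and we do not determine it in general. So the description in the introduction has to be narrowed: we prove that connectedness is always sufficient for the bound $2m-2$, and that it is necessary outside this family. In particular, $m-1$ is the least number of conditions which can force the bound, and $m-1$ conditions force it exactly when they form a tree.
\end{remark}

\begin{remark}
Theorem~\ref{T:weak} depends on the measurements having rank one. The real and imaginary parts of the products $x_j\overline{x_k}$ along a tree are only $d(m-1)$ quadratic forms, and they give all the required relative phases. Using intensities costs exactly $m-1$ more measurements.
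\end{remark}

\subsection{Minimal Families}

By \cite[Theorem 3.8]{BCGJT}, a family of $2m-2$ vectors doing weak phase retrieval in $\RR^m$ is full spark. Along a tree this can fail, as the edge vectors of a long path show. The following part of it remains true.

\begin{theorem}\label{T:minimal}
Suppose $\{\phi_\ell\}_{\ell=1}^n$ has no reversals along a tree $T$ on $[m]$, and $n=(d+1)(m-1)$. Let $I\subset[n]$ be such that $\spn\{\phi_\ell\}_{\ell\in I}$ is a proper subspace which contains no $e_j$ with $\deg_Tj\ge2$. Then $\{\phi_\ell\}_{\ell\in I}$ is linearly independent.
\end{theorem}

\begin{proof}
Let $r$ be the dimension of the span and let $U\ne\{0\}$ be its orthogonal complement. Take $w_j$ and $\delta$ as in the proof of Theorem~\ref{T:weak}. Every $j$ with $w_j\ne0$ lies in $\supp U$, so Lemma~\ref{L:singleton} gives
\[ m-r-1+d\le f(U)\le n-|I|-d(m-2)=m-1+d-|I|.\]
Hence $|I|\le r$.
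\end{proof}

This contains the theorem of \cite{BCGJT}. Indeed, a proper subspace omits some $e_j$, and in the complete graph we may take $T$ to be the star with center $j$. So every subfamily which fails to span is independent, and it therefore has fewer than $m$ members.

\section{Phaseless Reconstruction Along a Graph}\label{s:phaseless}

We now ask for the magnitudes of the coordinates as well.

\begin{definition}
The family $\Phi$ does {\bf phaseless reconstruction along $G$} if $x\sim y$ implies that $|x_j|=|y_j|$ for every vertex $j$, and that $x_j\overline{x_k}=y_j\overline{y_k}$ for every edge $\{j,k\}$.
\end{definition}

Equivalently, $x$ and $y$ have the same support, and on each component $C$ of this support $x=\theta_Cy$ for a unimodular $\theta_C$. For the complete graph this is ordinary phaseless reconstruction. For any $G$ it implies weak phase retrieval along $G$.

\begin{theorem}\label{T:strong}
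Let $G$ be a graph on $[m]$ with $c$ components. If $\{\phi_\ell\}_{\ell=1}^n$ does phaseless reconstruction along $G$, then
\[ n\ge 2m-c\ \mbox{ in }\RR^m,\qquad n\ge 3m-2c\ \mbox{ in }\CC^m.\]
The real bound is attained for every $G$, and the complex bound is attained for every forest.
\end{theorem}

\begin{proof}
Suppose first that $G$ is connected, and choose $T$ and $w_j$ as before. The inequality of Lemma~\ref{L:count} is now strict, so Lemma~\ref{L:singleton} applies with $\delta=d+1$. It gives $n-d(m-2)\ge m+d$, that is, $n\ge(d+1)m-d$.

Once $|x_j|$ and $|x_k|$ are known, $d$ more vectors determine $x_j\overline{x_k}$. We take $e_j+e_k$ and, in the complex case, also $e_j+ie_k$. For general $G$, add $c-1$ edges to make it connected, and add these $d$ vectors for each new edge. The connected case gives $n+d(c-1)\ge(d+1)m-d$, so $n\ge(d+1)m-dc$.

For a forest, the standard basis together with these $d$ vectors for each edge does phaseless reconstruction along $G$, and it has $m+d(m-c)$ members. In the real case, for any $G$, apply Theorem~\ref{T:BCE} to the coordinates of each component. This uses $2m-c$ vectors.
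\end{proof}

\begin{corollary}
Along any tree, real or complex, the least number of vectors doing weak phase retrieval is exactly one less than the least number doing phaseless reconstruction.
\end{corollary}

This form of reconstruction arises by itself when the measurements are local. Suppose each $\phi_\ell$ is supported on a clique of $G$. Then its support meets at most one component of $\supp x$, so changing the sign of $x$ on one component changes no intensity. Only signals with connected support can be recovered by such a family. (For real shift-invariant spaces, compare the nonseparable signals of \cite{CCSW}.) The next result describes when all of them are recovered.

\begin{proposition}\label{P:local}
Suppose each vector of $\Phi$ is supported on a clique of $G$. The following are equivalent:
\begin{enumerate}
\item $\Phi$ does phaseless reconstruction along $G$.
\item If $x\neq0$ has connected support and $x\sim y$, then $y=\theta x$ for a unimodular $\theta$.
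\end{enumerate}
\end{proposition}

\begin{proof}
$(1)\Rightarrow(2)$: The supports of $x$ and $y$ agree and have only one component.

$(2)\Rightarrow(1)$: Let $x\sim y$, and write $x=u+v$ and $y=u-v$, so that $v\in K(u)$. Let $C$ be a component of $\supp u$. Let $u',v'$ agree with $u,v$ on $C\cup\partial C$ and vanish elsewhere. Note that $\supp u'=C$.

If the support of $\phi_\ell$ meets $C$, then it lies in $C\cup\partial C$, so $\ip{u'}{\phi_\ell}=\ip{u}{\phi_\ell}$ and $\ip{v'}{\phi_\ell}=\ip{v}{\phi_\ell}$. Otherwise $\ip{u'}{\phi_\ell}=0$. Hence $v'\in K(u')$.

For small $t>0$, the support of $u'+tv'$ lies between $C$ and $C\cup\partial C$, so it is connected. By (2), $u'-tv'=\theta(u'+tv')$ with $|\theta|=1$, and $\theta\ne-1$ because $u'\ne0$. Thus $v'=\lambda u'$, where
\[ \lambda=\frac{1-\theta}{t(1+\theta)}\quad\mbox{satisfies}\quad \re\lambda=0.\]
On $C\cup\partial C$ we now have $x=(1+\lambda)u$ and $y=(1-\lambda)u$, with $|1+\lambda|=|1-\lambda|$. This gives the required equalities for every vertex and edge which meets $\supp u$. On all other vertices and edges we have $x=-y$.
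\end{proof}

\begin{corollary}
Let $2\le L\le m$, and suppose each vector of $\Phi\subset\CC^m$ is supported in $L$ consecutive coordinates. Suppose $\Phi$ determines, up to a unimodular factor, every signal which has no run of $L-1$ zeros between two nonzero coordinates. Then $\Phi$ has at least $3m-2$ vectors. For $L=2$ this is sharp.
\end{corollary}

\begin{proof}
Join $j$ and $k$ when $0<|j-k|<L$, and apply Proposition~\ref{P:local} and Theorem~\ref{T:strong}. For $L=2$ the graph is a path, and the family constructed in Theorem~\ref{T:strong} has the required supports.
\end{proof}

\section{Illustrative Examples}\label{s:examples}

We finish with graphs which have cycles. The first example shows that some of them attain the real bound of Theorem~\ref{T:weak}. It also shows why the proof has to consider signals with zeros.

\begin{example}\label{Ex:triangles}
It is shown in \cite[Section 5]{BCGJT} that the intensities of
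\[ (1,1,1),\quad(-1,1,1),\quad(1,-1,1),\quad(1,1,-1)\]
determine $x_1x_2$, $x_1x_3$ and $x_2x_3$ for $x\in\RR^3$. Let $m=2k+1$, and let $G$ be the chain of triangles $\{1,2,3\},\{3,4,5\},\ldots,\{m-2,m-1,m\}$. Put a copy of these four vectors on each triangle. We obtain $4k=2m-2$ vectors which do weak phase retrieval along $G$, and by Theorem~\ref{T:weak} no smaller family does.

For any two of the four vectors, the sum or the difference is a nonzero multiple of some $e_j$. So a signal with no zero coordinates is orthogonal to at most $k=(m-1)/2$ members of this family. A signal orthogonal to $m-1=2k$ members is orthogonal to at least two of them on at least $k/3$ triangles, and so it has at least $k/6$ zeros.
\end{example}

The second example shows that a few cycles change the complex count very little.

\begin{example}
Let $G$ be connected with $m-1+r$ edges. The standard basis, together with $e_j+e_k$ and $e_j+ie_k$ for each edge, does phaseless reconstruction along $G$ in $\CC^m$. So the least number of vectors lies between $3m-2$ and $3m-2+2r$.

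For a cycle this family has $3m$ vectors. Up to the choice of signs it is the three mask scheme of \cite{CESV}, written in Fourier coordinates. By Theorem~\ref{T:weak}, any other design saves at most three vectors, even if it only has to avoid reversals between neighboring coordinates.
\end{example}

In the real case $2m-1$ vectors are enough for every graph. The last example shows that the complex count depends on the graph, even when the number of edges is linear in $m$. It combines expansion with a full spark condition. This idea is taken from \cite{ABFM}, where it is used for an upper bound.

\begin{proposition}
For each $0<\varepsilon<1$ there is a constant $D$ such that, for all large $m$, some connected graph on $[m]$ with at most $Dm$ edges requires at least $(4-\varepsilon)m$ vectors for phaseless reconstruction along it in $\CC^m$.
\end{proposition}

\begin{proof}
Put $\eta=\varepsilon/20$, $k=\lceil\eta m\rceil$ and $M=\lceil2/\eta^2\rceil$.

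\medskip
\noindent{\bf Step 1:} Choose $Mm$ pairs independently and uniformly from $[m]^2$, and join the two entries of each pair if they are distinct. Two given disjoint sets of size $k$ have no edge between them with probability at most $(1-\eta^2)^{Mm}\le e^{-2m}$. There are at most $3^m$ such pairs of sets, and $3<e^2$. So for some choice, any two disjoint sets of size $k$ are joined by an edge. Add a spanning path and call the result $G$. It has at most $(M+1)m$ edges.

\medskip
\noindent{\bf Step 2:} Every nonempty $S\subset[m]$ has a component $C$ with $|S\setminus C|<3k$. Indeed, if some component has at least $k$ vertices, then fewer than $k$ vertices of $S$ lie outside it. If all components are smaller than $k$, then $|S|<3k$. Otherwise some union of components would have between $k$ and $2k$ vertices, and no edge would join it to the remaining $k$ or more vertices of $S$.

\medskip
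\noindent{\bf Step 3:} Let
\[ W=\Big\{x\in\CC^m:\sum_{j=1}^m j^a x_j=0\mbox{ for }a=0,1,\ldots,3k-1\Big\}.\]
By the Vandermonde determinant, $\dim W=m-3k$, and every nonzero vector of $W$ has more than $3k$ nonzero coordinates.

Let $\Phi$ do phaseless reconstruction along $G$, and let $x,y\in W$ with $x\sim y$. By Step 2, there is a unimodular $\theta$ such that $x-\theta y$ has fewer than $3k$ nonzero coordinates. This vector lies in $W$, so $x=\theta y$. Thus the orthogonal projection of $\Phi$ onto $W$ does phaseless reconstruction in $W$. By Theorem~\ref{T:HMW},
\[ n\ge(4-o(1))(m-3k)=(4-12\eta-o(1))m,\]
which is at least $(4-\varepsilon)m$ for large $m$.
\end{proof}

\begin{remark}
We have not determined the exact complex numbers for graphs with cycles. For the square grid, which is the natural graph for images, both numbers lie between $3m-3$ and $4m-4$. The upper bound holds because $4m-4$ generic vectors do phaseless reconstruction in $\CC^m$ \cite{CEHV}. It would be interesting to know the leading constant.
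\end{remark}

\end{document}
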